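# PERFECT UNLEARNING CAN CAUSE CATASTROPHIC FORGETTING: CONTINUAL LEARNING UNDER WORST-CASE DELETIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified continual unlearning tries to reproduce the model that $\ell_2$-regularized continual learning would have produced on the retained tasks. We ask how good that model is. We consider $T$ i.i.d. smooth convex tasks with a common minimizer, in unrestricted dimension, and $k\le T/2$ deletions chosen after seeing the stream. With a bounded regularization weight, the worst-case excess risk of perfect retraining is $T^{-\Theta(1/k)}$ up to constant factors, so it vanishes exactly when $k=o(\log T)$. With the best time-independent weight and $k\ge\ln T$, it is $\tilde\Theta(k^{3/5}T^{-4/5}+k/T)$. In contrast, requests independent of the stream allow the rate $\tilde O(1/T)$. For any weight $\lambda$ and unit smoothness, $O((1+\lambda)\log^3T)$ deletions force constant risk, even in linear regression. The lower bounds apply to every algorithm certified against this retraining target, whatever its storage. They persist under strong convexity up to order $\lambda/T$.

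## 1 INTRODUCTION

A model trained on a stream of tasks may later have to remove some of them. The paper *Machine Unlearning Meets Continuous Learning* (Anonymous), called the source paper below, gives a theory of this problem. It defines the unlearning target as the continual learner rerun on the retained tasks. It then splits the post-unlearning excess risk into an **unlearning loss**, the cost of missing the target, and the **excess risk of continual learning**, the risk of the target itself.

There are two ways to improve such a guarantee. One is to reduce the unlearning loss, for example by storing Hessians. The other is to improve the bound on the target's risk. In the source paper's Theorem 3.1, decay comes from powers of $\rho=\lambda/(\lambda+\mu)$, where $\mu$ is the strong convexity. These powers stay of constant order when $\mu T\le\lambda$. For randomly ordered tasks with a common minimizer, however, rates of $\tilde O(1/T)$ are known without strong convexity (Levinstein et al. (2025); Attia et al. (2025); Schliserman & Koren (2026)). One might hope that a few deletions leave these rates intact.

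The difficulty is that a request can depend on the tasks. It then selects a subsequence that is no longer random, and a continual learner is sensitive to order. We measure this effect, which no improvement of the unlearning algorithm can remove. Appendix A discusses earlier work.

We obtain three results for i.i.d. tasks that are convex, 1-smooth and share a minimizer. Write $\Lambda=1+\lambda$.

- For bounded $\Lambda$, the worst-case risk after $k$ deletions is $T^{-\Theta(1/k)}$ up to constant factors. A constant number of deletions already changes the polynomial rate, and $\ln T$ deletions remove it.
- For $\ln T\le k\lesssim\Lambda/\ln^3T$ and $\Lambda\le T$, the risk is $\tilde\Theta(\Lambda/T+k^3/\Lambda^4)$. It jumps to a constant once $k\gtrsim\Lambda\ln^3T$.
- For $\ln T\le k\le T/2$, the best fixed weight gives $\tilde\Theta(k^{3/5}T^{-4/5}+k/T)$. The source paper's perturbation argument, combined with the known random-order rates, gives only $\tilde O((k/T)^{2/3})$.

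## 2 Problem Formulation for Worst-Case Deletions

### 2.1 Continual learning model

We identify a task with its loss $f:\mathbb R^d\to\mathbb R$, so there is no sampling error within a task. In the source paper's model, this occurs when each task's data distribution is a point mass.

**Assumption 2.1.** *The tasks $f_1,\dots,f_T$ are i.i.d. from a finitely supported distribution. Each task is convex, 1-smooth and nonnegative, with $f(0)=0$. The initial model satisfies $\|w_0\|\le1$.*

This is a normalization of $M$-smooth tasks with a common minimizer within distance $D$ of $w_0$. For that case, replace $\lambda$ by $\lambda/M$ and multiply all risks by $MD^2$.

For a fixed $\lambda>0$, the learner computes
$$w_t=\arg\min_w\ f_t(w)+\tfrac\lambda2\|w-w_{t-1}\|^2.\tag{1}$$
We write $\Lambda=1+\lambda$ and $\eta=1/\Lambda$.

### 2.2 Deletion requests and objective

For $S\subseteq[T]$, the perfect retraining trajectory $w_t^{-S}$ follows (1) at times $t\notin S$ and stays in place at times $t\in S$. Its excess risk on the retained tasks, which is term (7) of the source paper, is
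$$\mathcal E(S)=\frac1{T-|S|}\sum_{t\notin S}f_t(w_T^{-S}).$$

**Definition 2.1.** *For $1\le k\le T/2$, the worst-case risk of perfect retraining is*
$$\mathcal R(T,k,\Lambda)=\sup\ \mathbb E\Big[\max_{|S|\le k}\mathcal E(S)\Big],$$
*where the supremum is over all dimensions and all instances satisfying Assumption 2.1.*

The maximum is inside the expectation, as in the deletion capacity of Sekhari et al. (2021). We always have $\mathcal R\le1/2$, the bound that holds without any training. Joint training on the retained tasks has zero excess risk for every $S$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $T$ exceeds an absolute constant. A tilde hides powers of $\ln T$.

## 3 Preliminary Results on Perfect Retraining

We first rewrite (1) as stochastic gradient descent (SGD). For a task $f$, define
$$h(w)=\tfrac{1+\lambda}{\lambda}\min_v\big\{f(v)+\tfrac\lambda2\|v-w\|^2\big\},\qquad r=\sqrt{2h},\qquad H=\mathbb E\,h.$$

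**Lemma 3.1.** *The function $h$ is convex and 1-smooth, $h\ge f$, $h(0)=0$, and (1) is the map $w\mapsto w-\eta\nabla h(w)$. Moreover:*

1. *$\|\nabla h\|\le r$ and $r$ is 1-Lipschitz. Hence $h(w)\le2h(v)+\|w-v\|^2$. The same holds for averages of such functions.*
2. *For $0\le\alpha\le2$, the map $w\mapsto w-\alpha\nabla h(w)$ is nonexpansive and reduces $\|w\|^2$ by at least $\alpha(2-\alpha)\|\nabla h(w)\|^2$.*
3. *All retraining iterates lie in the unit ball. For disjoint $S,O\subseteq[T]$ and every $t$,*
$$\sum_{s\notin S}h_s(w^{-S}_{s-1})\le\frac\Lambda2,\qquad \|w_t^{-(S\cup O)}-w_t^{-S}\|\le\eta\sum_{s\in O}r_s(w_{s-1}^{-S}).\tag{2}$$

We use one published convergence theorem.

**Theorem 3.2** (Attia et al. (2025), Theorem 1). *Run $n\ge1$ steps of SGD with step size $0<\alpha<2$ on losses satisfying Assumption 2.1. The expected population loss of the resulting point is at most*
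$$\frac{3}{\alpha(2-\alpha)(n+1)^{1-\alpha/2}}.$$

The next lemma records the cost of regularization when nothing is deleted.

**Lemma 3.3.** $\mathcal R(T,k,\Lambda)\ge c\min\{1,\Lambda/T\}$.

All tasks in our lower bounds are positively homogeneous of degree two. The following proposition therefore carries those bounds into the source paper's framework.

**Proposition 3.4.**

1. *Fix a stream and a request $S$. Suppose a published model is $(\varepsilon,\delta)$-indistinguishable from $w_T^{-S}+\xi$, where $\xi$ is symmetric noise, possibly zero. Then its expected excess risk on the retained tasks is at least $e^{-\varepsilon}(\frac12-\delta)\mathcal E(S)$.*
2. *Let $0<\mu\le1/2$, and replace each positively 2-homogeneous task $f$ by $(1-\mu)f+\frac\mu2\|w\|^2$. For every stream and request, the new risk at weight $\lambda$ is at least $\frac12\rho^{2T}$ times the original risk at $\Lambda'=\Lambda/(1-\mu)$.*

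The modified tasks are $\mu$-strongly convex and 1-smooth. They are also 1-Lipschitz on the unit ball, which contains every iterate. They thus satisfy the source paper's Assumption 2.1 on that ball. When $\mu\le\lambda/T$ we have $\rho^{2T}\ge e^{-2}$, so only constants are lost. The proofs for this section are in Appendix B.

## 4 Deletions That Cause Forgetting

### 4.1 Steering the model toward the last tasks

Our first construction uses early deletions to make the model vulnerable to the tasks that happen to arrive last.

**Theorem 4.1.** *For $k\le\sqrt T$ and every integer $1\le m\le\min\{\Lambda,ck\}$,*
$$\mathcal R(T,k,\Lambda)\ge c\,\frac{\min\{k,\Lambda\}\,m^2}{\Lambda^4}\,T^{-Cm/k}.\tag{3}$$

The proof is in Appendix C.1. Rare tasks write a word into the model, and one deletion usually suffices to set one letter. Other tasks, called triggers, are inactive unless this word is close to an entry in their own sparse random list. The request selects a word that appears in the lists of $m$ triggers at the end of the stream. Those triggers then move the model in a direction that harms a constant fraction of the retained tasks.

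For $\ln T\le k\le\Lambda$, the word has Euclidean scale $\sqrt k/\Lambda$ and can match about $k/\ln T$ triggers. Each trigger converts a $1/\Lambda$ fraction of that scale into harmful motion. The total motion is about $k^{3/2}/\Lambda^2$ up to logarithms, and its square is $k^3/\Lambda^4$.

### 4.2 Rotating the error in linear regression

Theorem 4.1 uses complicated convex losses and a request that knows the whole stream. With more deletions, neither is needed.

**Theorem 4.2.** *If $C\Lambda\ln^3T\le k\le T/2$, then $\mathcal R(T,k,\Lambda)\ge c$. This holds for tasks $\frac12\langle v,w\rangle^2$ with unit vectors $v$ in dimension $O(\log T)$, with each deletion decided when the task arrives.*

The proof is in Appendix C.2. The initial error lies in a direction that few tasks measure, so few deletions suffice to protect it. Each time the remaining horizon halves, the retained tasks rotate the error into a direction measured twice as often. At the end it lies in a direction measured by half of all tasks.

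## 5 Upper Bounds and the Choice of Regularization

### 5.1 Weak regularization

**Theorem 5.1.** *For all $1\le k\le T/2$ and $\Lambda>1$,*
$$\mathcal R(T,k,\Lambda)\le C\,(\Lambda T^{-1/4})^{1/(k+1)}.$$

A direct union bound over requests would cost a factor of about $T^k$. The proof in Appendix D.1 instead runs an auxiliary learner that skips each task with probability $q$ and takes longer steps to compensate. With probability at least $q^k/2$, this learner closely follows any given retraining trajectory.

### 5.2 Strong regularization

By (2), deleting $k$ tasks moves the model by at most $k/\Lambda$. This is the analogue of the source paper's Theorem 4.1, and it bounds the added risk by a multiple of $k^2/\Lambda^2$. The true cost is much smaller.

**Theorem 5.2.** *If $1\le k\le c\Lambda/\ln^3T$, then*
$$\mathcal R(T,k,\Lambda)\le C\Big(\frac\Lambda T+\frac{k^3\ln^4T}{\Lambda^4}\Big).$$

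The proof in Appendix D.2 covers the set of all retraining trajectories at every scale. The cover limits how many tasks a request can make unusually active.

### 5.3 Optimal rates

**Corollary 5.3.** *Let $1\le k\le T/2$.*

1. *For every $\Lambda>1$, we have $c\Lambda^{-4}T^{-C/k}\le\mathcal R\le C\Lambda T^{-1/(8k)}$. For bounded $\Lambda$, therefore, $\mathcal R\to0$ if and only if $k=o(\log T)$.*
2. *If $\ln T\le k\le\Lambda\le T$, then $\mathcal R\ge c\big(\Lambda/T+k^3/(\Lambda^4\ln^2T)\big)$. This is tight up to logarithms when $k\le c\Lambda/\ln^3T$.*
3. *If $k\ge\ln T$, then $\inf_{\Lambda>1}\mathcal R(T,k,\Lambda)=\tilde\Theta\big(k^{3/5}T^{-4/5}+k/T\big)$.*

The proof is in Appendix D.3. The transition near $k=\Lambda$ is abrupt. For $\Lambda=\sqrt T$, the risk stays $O(T^{-1/2})$ up to $c\sqrt T/\ln^3T$ deletions, and is constant after $C\sqrt T\ln^3T$ deletions.

## 6 CONCLUSION

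Even with zero unlearning loss, a few deletions can ruin a continual learner on random, mutually consistent tasks. Tuning a fixed regularization weight repairs part of the damage, but the worst-case rate after $\ln T$ deletions is still $T^{-4/5}$ up to logarithms.

Our upper bounds concern the retraining target, so an approximate unlearning algorithm must add its own unlearning loss. We leave open the constant in the exponent of Corollary 5.3(1), the logarithmic window around $k=\Lambda$, the tuned rate for $k<\ln T$, and time-varying weights.

## REFERENCES

Anonymous. Machine unlearning meets continuous learning: A theoretical foundation. Manuscript under review.

A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

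J. Di, J. Douglas, J. Acharya, G. Kamath, and A. Sekhari. Hidden poison: Machine unlearning enables camouflaged poisoning attacks. *NeurIPS*, 2023.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

I. Evron et al. Better rates for random task orderings in continual linear models. arXiv preprint, 2025.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Y. Hu and L. Duan. Theory of continual learning against data poisoning attacks. arXiv:2606.29841, 2026.

Y. Hu, L. Duan, and Q. Zhang. The forgetting-retention dilemma: Certified unlearning theory in continual learning. arXiv:2606.29832, 2026.

E. Kopecká and V. Müller. A product of three projections. *Studia Mathematica*, 2014.

A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.

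R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry, and I. Evron. Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501, 2025.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Regehr, G. Kamath, and A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

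N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

## A Related works

The source paper and Hu et al. (2026) give upper bounds on post-unlearning risk for arbitrary task sequences. Sekhari et al. (2021) and Regehr et al. (2026) study the utility cost of deletions in batch learning.

The closest rates are those for random task orders and last-iterate SGD (Evron et al. (2025); Levinstein et al. (2025); Attia et al. (2025); Schliserman & Koren (2026)). They apply to requests independent of the stream, since the retained tasks are then still i.i.d. Evron et al. (2022) obtain catastrophic forgetting from a fully adversarial sequence. Other attacks reorder the data (Shumailov et al. (2021)) or poison it (Di et al. (2023); Hu & Duan (2026)). Our requests only remove tasks from an uncorrupted stream.

Several of our tools come from earlier work:

- Levinstein et al. (2025) reduce regularized continual regression to SGD. Evron et al. (2025) relate population loss to loss on seen tasks by stability.
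- Hiding a random subset of a code in a maximum of linear functions follows Feldman (2016).
- Rotation by many nearby projections is classical, and appears in Kopecká & Müller (2014) and Evron et al. (2022).
- Our task-skipping argument resembles randomized ablation (Levine & Feizi (2020)).
- Appendix D.2 adapts Maurey's sampling method (Pisier (1981)), the use of uniform covers for smooth losses (Srebro et al. (2010)), and the suffix recursion of Shamir & Zhang (2013).

## B Missing details from Section 3

### B.1 Proof of Lemma 3.1

For a nonnegative 1-smooth function $g$, a unit gradient step shows that $\|\nabla g\|^2\le2g$. Hence $\sqrt{2g}$ is 1-Lipschitz.

The minimum defining $h$ is the Moreau envelope of $f$. Its conjugate $f^*+\|\cdot\|^2/(2\lambda)$ is $(1+1/\lambda)$-strongly convex, so $h$ is convex and 1-smooth. This gives item 1. The envelope's gradient is $\lambda(w-v)$, where $v$ is the minimizer, which gives the update formula. By Cauchy–Schwarz,
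$$\sqrt{2f(w)}\le\sqrt{2f(v)}+\|w-v\|\le\sqrt{(1+1/\lambda)(2f(v)+\lambda\|w-v\|^2)}=\sqrt{2h(w)}.$$

Nonexpansiveness follows from co-coercivity of $\nabla h$. Smooth convexity also gives
$$\langle\nabla h(w),w\rangle\ge h(w)+\tfrac12\|\nabla h(w)\|^2\ge\|\nabla h(w)\|^2.$$
Expanding $\|w-\alpha\nabla h(w)\|^2$ proves item 2. For $\alpha=\eta\le1$, the expansion shows a decrease of at least $2\eta h(w)$, which telescopes to the first bound in (2). For the second bound, the distance between the trajectories can grow only at times $s\in O$, and then by at most $\eta\|\nabla h_s(w_{s-1}^{-S})\|$. □

### B.2 Proof of Lemma 3.3

Take $S=\emptyset$. If $\lambda\ge1$, let every task be $\sigma w^2/2$ with $\sigma=\min\{1,\lambda/T\}$, and let $w_0=1$. Then $w_T=(1+\sigma/\lambda)^{-T}\ge1/e$, so the risk is at least $\sigma/(2e^2)$.

If $\lambda<1$, start at $(0,1)$. Use the tasks $x_1^2/2$ and $(x_1+x_2)^2/4$ with probability $1/T$ each, and the zero task otherwise. With constant probability each occurs exactly once, in this order. The final first coordinate is then $-\eta/2$, and the risk is at least $1/(32T)$. □

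### B.3 Proof of Proposition 3.4

By convexity, at least one of $w_T^{-S}\pm\xi$ has retained loss at least $\mathcal E(S)$. The reference model thus reaches this loss with probability at least $1/2$. The published model reaches it with probability at least $e^{-\varepsilon}(1/2-\delta)$.

For item 2, completing the square shows that the new update at $w$ equals the original update at $\rho w$ with weight $(\lambda+\mu)/(1-\mu)=\Lambda'-1$. By homogeneity, that update commutes with positive scaling. The final model is therefore $\rho^{T-|S|}$ times the original one. Each new task is at least $f/2$, which gives the claim. □

## C Missing details from Section 4

For a closed convex cone $K$ with projection $\Pi_K$, the task $\frac12\operatorname{dist}(w,K)^2$ is convex, 1-smooth and positively 2-homogeneous. Its update is $w\mapsto w+\eta(\Pi_Kw-w)$. In particular, for a unit vector $v$, the task $\frac12\langle v,w\rangle^2$ has update $w\mapsto w-\eta\langle v,w\rangle v$.

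### C.1 Proof of Theorem 4.1

**Parameters.** Set
$$j=\lfloor k/12\rfloor,\qquad Q=\lceil2^{20}T^{60m/j}\rceil,\qquad P=64Q^2,$$
$$\sin^2\phi=\frac{\min\{1,\Lambda/j\}}{40P^2},\qquad s=\eta\sin\phi\cos\phi,\qquad\kappa=\frac{s\sqrt j}{3P},$$
with $0<\phi<\pi/4$. We take the constant in $m\le ck$ small enough that $240m\le j$. Then $Q\le2^{21}T^{1/4}$. Note also that $s\sqrt j\le1$.

Choose greedily a code $\mathcal C\subseteq\mathbb Z_Q^j$ whose distinct words agree in at most $j/10$ positions. Each chosen word excludes at most $2^jQ^{0.9j}$ words, so
$$|\mathcal C|\ge Q^{j/20}\ge T^{3m}.$$
Any word agrees with at most one codeword in more than $0.55j$ positions.

Draw independent uniform offsets $o_1,\dots,o_j\in\mathbb Z_Q$. For $X\subseteq[P]$, put $\chi_l(X)=o_l+\sum_{i\in X}i\bmod Q$. We bound the risk on average over the offsets, which proves the bound for some fixed offsets.

**Tasks.** The model has coordinates $z$, $y$ and $a_{l,i}$ for $l\in[j]$, $i\in[P]$. Initially $z=1$ and all other coordinates vanish. For $X\subseteq[P]$ and $\omega\in\mathcal C$, define
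$$g_{l,X}=z+\sum_{i\in X}\Big(\frac{a_{l,i}}s-z\Big)-\sum_{i\notin X}\frac{a_{l,i}}s,\qquad G_\omega=\frac1j\sum_{l=1}^j\max\Big\{0,\max_{\chi_l(X)=\omega_l}g_{l,X}\Big\}-0.6z.$$
The function $G_\omega$ is a maximum of finitely many linear forms in $(z,a)$. Each form has norm at most $P+1+\sqrt P/(s\sqrt j)\le1/\kappa$.

There are three kinds of tasks:

- *Writer* $(l,i)$ is $\frac12(z\sin\phi-a_{l,i}\cos\phi)^2$ and has probability $1/(8QT)$. All writers together have probability $8jQ/T\le1/4$.
- A *trigger* has probability $1/4$. It draws a list $\mathcal B\subseteq\mathcal C$ by including each word independently with probability $T^{-2}$. Its loss is $\frac12\operatorname{dist}(w,K_{\mathcal B})^2$, where $K_{\mathcal B}=\{y\ge\kappa G_\omega\text{ for all }\omega\in\mathcal B\}$.
- The *probe* $y^2/2$ has the remaining probability, which is at least $1/2$.

**The request.** Call the last $100m$ tasks the window and the others the prefix. The prefix has at least $T/2$ tasks. We make three groups of deletions.

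1. In the window, keep the first $m$ triggers and delete everything else. This costs at most $j$ deletions. By a Chernoff bound, $m$ triggers exist except with probability $e^{-11}$. Their lists share a word except with probability $(1-T^{-2m})^{|\mathcal C|}\le e^{-T}$. Let $\omega^*$ be the first shared word, or a fixed codeword if this step fails.
2. In the prefix, delete every occurrence of a writer after its first. The expected number of these is at most $jP\binom T2(8QT)^{-2}\le j/2$. It is at most $10j$ with probability at least $0.95$.
3. Let $A_l$ be the set of $i$ such that writer $(l,i)$ occurs in the prefix. If some $i\in A_l$ satisfies $i\equiv\chi_l(A_l)-\omega_l^*$, delete the remaining copy of one such writer. The retained set then has $\chi_l$-value $\omega_l^*$. This costs at most $j$ deletions.

The offset makes the residue needed in step 3 uniform and independent of $A_l$. For each $l$, the writers in one residue class have total probability $8/T$. Step 3 therefore fails for a given $l$ with probability at most $(1-8/T)^{T/2}\le e^{-4}$. By Markov's inequality, it succeeds for at least $0.7j$ indices with probability at least $0.93$. On these events the request has at most $12j\le k$ tasks.

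**The prefix.** First consider the retained trajectory with all prefix triggers ignored. Then $y=0$, and probes do nothing. Each retained writer sets its coordinate to $sz$ and multiplies $z$ by $1-\eta\sin^2\phi$. There are at most $jP$ of them, so $1-z\le1/(40P)$ throughout. Every written coordinate consequently satisfies $0\le a_{l,i}/s-z\le1/(40P)$.

At a given time, let $X_l$ be the set of coordinates written so far in block $l$. We have $z\le g_{l,X_l}\le z+1/40$. For $X\ne X_l$, each element of the symmetric difference contributes at most $-z$, so $g_{l,X}\le1/40$. If the current word $(\chi_l(X_l))_l$ agrees with $\omega$ in a fraction $\beta$ of positions, it follows that
$$(\beta-0.6)z\le G_\omega\le(\beta-0.6)z+1/40.\tag{4}$$
Thus $G_\omega<0$ when $\beta\le0.55$, and at each time at most one codeword has $G_\omega>0$.

Neither the request nor this trajectory depends on the lists of the prefix triggers. With probability at least $1-1/T$, every prefix trigger therefore finds the model inside its cone. On this event, the trajectory just described is the true retraining trajectory. By (4), it ends the prefix with $y=0$ and $G_{\omega^*}\ge1/20$.

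**The window.** The cone $K$ of a retained trigger is defined by inequalities $\langle\nu,(z,a)\rangle\le y$ with $\|\nu\|\le1$. Hence $\Pi_Kw-w$ is a nonnegative combination of vectors $(-\nu,1)$. If its $y$-component is $p$, its remaining components have norm at most $p$.

This has two consequences. Since $\Pi_Kw\in K$, we have $y+p\ge\kappa G_{\omega^*}-p$. Also, the total movement of $(z,a)$ in the window is at most the current $y$, so $\kappa G_{\omega^*}\ge\kappa/20-y$. Together these give $p\ge\kappa/40-y$. Each trigger adds $\eta p$ to $y$, so after $m\le\Lambda$ triggers,
$$y\ge\frac\kappa{40}\big(1-(1-\eta)^m\big)\ge\frac{\kappa\eta m}{80}.$$

With probability $1-o(1)$ the prefix contains at least $T/5$ probes, and all are retained. All the required events thus hold together with probability at least $1/2$, and then $\mathcal E(S)\ge y^2/10$. Finally, $\kappa^2\ge\eta^2\min\{j,\Lambda\}/(720P^4)$ and $P^4\le CT^{480m/j}$, which gives (3). □

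### C.2 Proof of Theorem 4.2

Let $m=\lceil8\ln T\rceil$, $b=\lceil\Lambda\rceil$, $N=2m^2b$ and $\Delta=\pi/(2m)$. The hypothesis ensures $8N\le T$. Let $J$ be the largest integer with $4N(2^J-1)\le T$, so that $1\le J\le\log_2T$.

**Tasks.** Take orthonormal vectors $e_0,\dots,e_J$ and $w_0=e_0$. For $0\le l<J$, level $l$ has total probability $p_l=2^{l-J-1}$, divided equally among the vectors
$$v_{l,i}=-\sin(i\Delta)e_l+\cos(i\Delta)e_{l+1},\qquad i\in[m].$$
Level $J$ consists of $e_J$ and has the remaining probability, which exceeds $1/2$.

**The request.** Divide the stream into an initial segment followed by epochs $0,\dots,J-1$, where epoch $l$ has length $N/p_l$. By maximality of $J$, the initial segment is shorter than $2N/p_0$. Delete its level-0 tasks.

In epoch $l$, select the first $b$ copies of $v_{l,1}$, then the next $b$ copies of $v_{l,2}$, and so on through $v_{l,m}$. Delete all other tasks of levels $l-1$, $l$ and $l+1$ in that epoch.

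Each arrival is the currently wanted vector with probability $p_l/m$. The selection fails only if a binomial variable of mean $2mb$ is below $mb$, which has probability at most $e^{-mb/4}\le T^{-2}$. The expected number of deletions is at most $2N$ in the initial segment and $6N$ per epoch. With probability at least $3/4$, the total is at most $32NJ\le k$. We stop deleting if the budget runs out.

**The trajectory.** Suppose the selections succeed within the budget. The model equals $e_0$ after the initial segment. Inductively, at the start of epoch $l$ its $e_l$-coordinate is some $x_l>0$ and all higher coordinates vanish. Levels above $l+1$ then do nothing, and levels below $l-1$ do not touch the plane spanned by $e_l,e_{l+1}$. Only the selected tasks move the component in this plane.

Let $u_i=\cos(i\Delta)e_l+\sin(i\Delta)e_{l+1}$. The $i$-th block of selected tasks preserves the component along $u_i$. It multiplies the component along $v_{l,i}$ by $(1-\eta)^b\le1/e$.

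Suppose the planar vector is within angle $\Delta$ of $u_{i-1}$, and hence within $2\Delta$ of $u_i$. After the block it is within $\Delta$ of $u_i$, because $\tan(2\Delta)/e\le\tan\Delta$ for $\Delta\le\pi/8$. Its length is multiplied by at least $\cos(2\Delta)$. Since $u_m=e_{l+1}$, we get $x_{l+1}\ge x_l\cos^{m+1}(2\Delta)$. Using $\cos x\ge e^{-x^2}$ on $[0,1]$,
$$x_J\ge\exp\big(-\pi^2J(m+1)/m^2\big)\ge e^{-2}.$$

Level-$J$ tasks are deleted only in the last epoch, whose length is $4N\le T/2$. With probability $1-o(1)$, at least $T/5$ of them are retained. Hence $\mathcal E(S)\ge e^{-4}/10$ with probability at least $1/2$. □

## D Missing details from Section 5

### D.1 Proof of Theorem 5.1

Fix $0<\theta\le1/2$. Put $\alpha=\eta+\theta\le3/2$ and $q=\theta/\alpha$, so that $(1-q)\alpha=\eta$. Draw independent bits $\zeta_t$ with $\Pr(\zeta_t=0)=q$, and run
$$y_0=w_0,\qquad y_t=y_{t-1}-\alpha\zeta_t\nabla h_t(y_{t-1}).$$
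By Lemma 3.1(2), every realization satisfies
$$\sum_t\|y_t-y_{t-1}\|^2\le\frac\alpha{2-\alpha}\le3.\tag{5}$$

**The auxiliary learner has small risk.** Let $\hat H=\frac1T\sum_th_t$. Let $y^{(t)}$ be the final point when step $t$ is omitted. It is independent of $h_t$, and it results from $T-1$ SGD steps on losses $\zeta h$ with mean $(1-q)H$. Theorem 3.2 gives $\mathbb E\,h_t(y^{(t)})\le6\Lambda T^{-1/4}$. Nonexpansiveness gives $\|y_T-y^{(t)}\|\le\|y_t-y_{t-1}\|$. By Lemma 3.1(1) and (5),
$$\mathbb E\,\hat H(y_T)\le12\Lambda T^{-1/4}+3/T\le15\Lambda T^{-1/4}.\tag{6}$$

**It follows any request with probability at least $q^k/2$.** Fix the stream and a set $S$ with $|S|\le k$. Condition on $\zeta_t=0$ for all $t\in S$, an event of probability at least $q^k$.

At times in $S$, neither $y_t$ nor $w_t^{-S}$ moves. At other times, the conditional mean of $y_t$ is $y_{t-1}-\eta\nabla h_t(y_{t-1})$. Its conditional variance is $q$ times the conditional mean of $\|y_t-y_{t-1}\|^2$. Nonexpansiveness and (5) give
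$$\mathbb E\|y_T-w_T^{-S}\|^2\le\frac{q\alpha}{2-\alpha}\le2\theta.$$
With conditional probability at least $1/2$, the squared distance is at most $4\theta$. In that case
$$\mathcal E(S)\le2\hat H(w_T^{-S})\le4\hat H(y_T)+8\theta.$$

For every stream with $\max_S\mathcal E(S)>12\theta$, we therefore have $\hat H(y_T)>\theta$ with probability at least $q^k/2$. Markov's inequality, (6) and $q\ge2\theta/3$ yield
$$\Pr\big(\max_S\mathcal E(S)>12\theta\big)\le(\theta_0/\theta)^{k+1},\qquad\theta_0=\tfrac32(20\Lambda T^{-1/4})^{1/(k+1)}.$$
The left side is zero for $\theta>1/2$. Integrating gives $\mathcal R\le24\theta_0$. □

### D.2 Proof of Theorem 5.2

The claim is trivial for $\Lambda\ge T/4$, so assume $\Lambda<T/4$. Put
$$\iota=\ln T,\qquad u=\lceil10k\iota\rceil,\qquad b=\eta^2k^2\iota^2.$$
The constants $C$ below do not depend on the constant $c$ in the hypothesis, which we choose last. In particular, $\eta u\iota^2$ can be made smaller than any given absolute constant. There are at most $(T+1)^k\le e^{2k\iota}$ requests.

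For a request $S$, abbreviate $w_t=w_t^{-S}$. Write $w_t^\emptyset$ for the trajectory without deletions. For $I_n=\{T-n+1,\dots,T\}$, define
$$A_n=\sum_{t\in I_n}H(w_{t-1}),\qquad V_n=b+A_n+\sum_{t\in I_n}h_t(w_{t-1}),\qquad Z_n=\sum_{t\in I_n}h_t(w^\emptyset_{t-1}).$$
These sums include deleted indices. The quantity $Z_n$ does not depend on $S$.

We use three standard inequalities, each valid with probability at least $1-e^{-x}$. For adapted $X_t\in[0,1]$ with conditional means $\bar X_t$,
$$\sum X_t\le2\sum\bar X_t+x,\qquad\sum\bar X_t\le2\sum X_t+2x.\tag{7}$$
For martingale differences $X_t$ and fixed $\theta>0$ (Bercu & Touati (2008)),
$$\sum X_t\le\frac\theta2\sum\big(X_t^2+\mathbb E_{t-1}X_t^2\big)+\frac x\theta.\tag{8}$$
They follow by the exponential Markov inequality from $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, and from $e^{y-y^2/2}\le1+y+y^2/2$ on $\mathbb R$.

Let $\pi_\gamma(w)=\Pr(r(w)>\gamma)$ for a fresh task. Let $\Gamma(a)=\{a2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. Then
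$$\sum_{\gamma\in\Gamma(a)}\gamma^2\mathbf 1[x>\gamma]\le2x^2\quad(x\ge0),\qquad x^2\le36\sum_{\gamma\in\Gamma(a)}\gamma^2\mathbf 1[x>3\gamma]+\frac{9a^2}{T^2}\quad(0\le x\le3a).\tag{9}$$

We prove four lemmas and then combine them.

**Lemma D.1.** *For $0<\gamma\le\eta k$, there is a family of at most $\exp(C\iota\eta^2k^2/\gamma^2)$ adapted sequences $(v_t)$ with the following property. For every stream and every $|S|\le k$, some member satisfies $\max_t\|v_t-w_t^{-S}\|\le\gamma$.*

*Proof.* Let $j=\lceil3\eta^2k^2/\gamma^2\rceil$. If $j\ge k$, use the retraining trajectories themselves. Otherwise put $p=j/k$. For each $U\subseteq[T]$ with $|U|\le3j$, include the sequence
$$v_0=w_0,\qquad v_t=\Pi\Big(v_{t-1}-\eta\big(1-\mathbf 1[t\in U]/p\big)\nabla h_t(v_{t-1})\Big),$$
where $\Pi$ projects onto the unit ball. There are at most $(T+1)^{3j}$ such sequences.

Fix the stream and $S$. Include each element of $S$ in $U$ independently with probability $p$. At $t\notin S$, the distance $\|v_t-w_t\|$ does not increase. At $t\in S$, the point $w_t$ stays in place, and the step of $v_t$ before projection has mean zero and second moment at most $\eta^2/p$. Hence
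$$\|v_t-w_t\|^2+\frac{\eta^2}p\,|S\cap(t,T]|$$
is a nonnegative supermartingale with initial value at most $\gamma^2/3$. It reaches $\gamma^2$ with probability at most $1/3$. Also $\Pr(|U|>3j)\le1/3$, so a suitable $U$ exists. □

**Lemma D.2.** *With probability at least $1-1/T$, we have $V_n\le C(A_n+b+Z_n)$ for all $S$ and $n$.*

*Proof.* For each $\gamma\in\Gamma(\eta k)$, each sequence of Lemma D.1 and each $n$, apply the first inequality of (7) to $\mathbf 1[r_t(v_{t-1})>2\gamma]$ over $I_n$. Take a union bound. Since $r$ is 1-Lipschitz, we obtain for all $S,n,\gamma$ that
$$\#\{t\in I_n:r_t(w_{t-1})>3\gamma\}\le2\sum_{t\in I_n}\pi_\gamma(w_{t-1})+C\iota\eta^2k^2/\gamma^2.$$
Multiply by $\gamma^2$ and sum over the $O(\iota)$ scales. By (9), the terms with $r_t(w_{t-1})\le3\eta k$ contribute at most $C(A_n+b)$ to $\sum_{I_n}h_t(w_{t-1})$.

For the other terms, (2) gives $r_t(w_{t-1}^\emptyset)\ge r_t(w_{t-1})-\eta k\ge\frac23r_t(w_{t-1})$. They contribute at most $3Z_n$. □

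**Lemma D.3.** *With probability at least $1-1/T$, the following hold for all $S$ and $n$, where $s=T-n$:*
$$\max_{t\ge s}\|w_t-w_s\|^2\le4\eta nH(w_s)+C\eta^2uV_n,\tag{10}$$
$$A_n\le(1+2/\iota)\,nH(w_s)+C\iota\eta uV_n\qquad\text{if }n\ge\Lambda.\tag{11}$$

*Proof.* Let $R$ be the larger of $\max_{t\ge s}\|w_t-w_s\|$ and $\eta\sqrt{uV_n}$. For fixed $S$ and $s$, the variables
$$X_\tau=\mathbf 1[\tau\notin S]\,\big\langle\nabla H(w_{\tau-1})-\nabla h_\tau(w_{\tau-1}),\ w_{\tau-1}-w_s\big\rangle,\qquad\tau>s,$$
are martingale differences. Lemma 3.1(1) gives $\sum_{\tau>s}(X_\tau^2+\mathbb E_{\tau-1}X_\tau^2)\le6R^2V_n$.

Apply (8) with $x=u$. Take a union bound over $S$, $s$, the endpoint $t$, and all powers of two $\theta\in[T^{-4},T^4]$. Since $V_n\in[T^{-2},2T]$ and $R\in[T^{-2},\sqrt{2T}]$, one such $\theta$ is within a factor of two of $\sqrt{u/V_n}/R$. Therefore $\sum_{\tau=s+1}^tX_\tau\le CR\sqrt{uV_n}$ for all $S,s,t$.

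Expand $\|w_\tau-w_s\|^2$ at each retained step and use convexity of $H$. This gives
$$\|w_t-w_s\|^2+2\eta\sum_{\tau\in(s,t]\setminus S}\big(H(w_{\tau-1})-H(w_s)\big)\le2\eta\sum_{\tau=s+1}^tX_\tau+2\eta^2V_n\le C\eta R\sqrt{uV_n}.\tag{12}$$
Hence $R^2\le2\eta nH(w_s)+C\eta R\sqrt{uV_n}$. Solving for $R$ shows that $R^2$ is at most the right side of (10).

Now take $t=T$ in (12) and substitute this bound on $R$. By the AM–GM inequality,
$$\sum_{\tau\in I_n\setminus S}H(w_{\tau-1})\le nH(w_s)+C\sqrt{nH(w_s)\,\eta uV_n}+C\eta uV_n\le(1+1/\iota)\,nH(w_s)+C\iota\eta uV_n.$$
The deleted indices add at most $k(2H(w_s)+R^2)$. For $n\ge\Lambda$, this is at most $6\eta k\,nH(w_s)+C\eta uV_n$. Since $6\eta k\le1/\iota$, (11) follows. □

**Lemma D.4.** *With probability at least $1-1/T$, we have $\mathcal E(S)\le C(H(w_T)+\Lambda/T)$ for all $S$.*

*Proof.* For $\gamma\in\Gamma(1)$, a request $S$, and $O\subseteq[T]\setminus S$ with $|O|=u$, put $w'=w_T^{-(S\cup O)}$ and
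$$Y_{\gamma,S,O}=\prod_{t\in O}\frac{\mathbf 1[r_t(w')>2\gamma]}{\pi_{2\gamma}(w')+1/T}.$$
The tasks in $O$ are independent of $w'$, so $\mathbb E\,Y_{\gamma,S,O}\le1$. By Markov's inequality, the sum of all these variables is at most $e^u\binom Tu$ with probability at least $1-1/T$.

On this event, fix $\gamma$ and $S$, and let
$$G=\{t\notin S:\ r_t(w_T)>3\gamma,\ r_t(w_{t-1})\le\gamma\}.$$
For each $u$-subset $O$ of $G$, (2) gives $\|w'-w_T\|\le\eta u\gamma\le\gamma$. Hence $Y_{\gamma,S,O}\ge(\pi_\gamma(w_T)+1/T)^{-u}$, and so
$$\binom{|G|}u\le e^u\binom Tu\big(\pi_\gamma(w_T)+1/T\big)^u.$$
The bounds $(a/u)^u\le\binom au\le(ea/u)^u$ for $a\ge u$ now give $|G|\le u+e^2(T\pi_\gamma(w_T)+1)$. Moreover,
$$\#\{t\notin S:r_t(w_T)>3\gamma\}\le|G|+\#\{t\notin S:r_t(w_{t-1})>\gamma\}.$$
Multiply by $\gamma^2$ and sum over $\gamma$. By (9) and (2),
$$\sum_{t\notin S}h_t(w_T)\le C\big(u+TH(w_T)+\Lambda\big).$$
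The claim follows from $u\le\Lambda$, $f_t\le h_t$ and $|S|\le T/2$. □

**Completing the proof.** By (7), (2) and a union bound, with probability at least $1-1/T$ all requests satisfy $A_T\le\Lambda+k+2u\le4\Lambda$. Work on this event and those of Lemmas D.2–D.4. Their failure adds only $O(1/T)$ to $\mathcal R$.

We have $H(w_{T-n})=A_n-A_{n-1}$. Lemma D.2 and (11) give, for $n\ge\Lambda$,
$$A_n\le(1+2/\iota)\,n(A_n-A_{n-1})+\beta(A_n+b+Z_n),\qquad\beta=C\iota\eta u.$$
Choose $c$ so that $\beta\le1/\iota$. Rearranging gives
$$\frac{A_{n-1}}{n-1}\le\Big(1+\frac3{\iota(n-1)}\Big)\frac{A_n}n+\frac{\beta(b+Z_n)}{n(n-1)}.$$
The product of the leading factors over $n\le T$ is at most $e^6$. With $n_0=\lceil\Lambda\rceil$, iteration yields
$$\frac{A_{n_0}}{n_0}\le C\Big(\frac\Lambda T+\beta\eta b+\beta\sum_{n>n_0}\frac{Z_n}{n^2}\Big).$$

Some $n\le n_0$ satisfies $H(w_{T-n})\le A_{n_0}/n_0$. For this $n$, Lemma 3.1(1) and (10) give $H(w_T)\le10A_{n_0}/n_0+C\eta^2uV_{n_0}$. Applying Lemma D.2 once more,
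$$\max_SH(w_T^{-S})\le C\Big(\frac\Lambda T+\beta\eta b+\eta Z_{n_0}+\beta\sum_{n>n_0}\frac{Z_n}{n^2}\Big).\tag{13}$$

Finally, $\mathbb EZ_n\le Cn\Lambda/T$. For $n\le T/2$ this follows from Theorem 3.2 and $\eta\le1/\iota$. For $n>T/2$ it follows from (2). The right side of (13) therefore has expectation at most $C(\Lambda/T+\beta\eta b)$. Since $\beta\eta b\le Ck^3\iota^4/\Lambda^4$, Lemma D.4 completes the proof. □

### D.3 Proof of Corollary 5.3

*Item 1.* The upper bound follows from Theorem 5.1. For $C\le k\le\sqrt T$, the lower bound is Theorem 4.1 with $m=1$. Larger $k$ are covered by monotonicity in $k$. Smaller $k$ are covered by Lemma 3.3, after enlarging the constant in the exponent.

*Item 2.* Lemma 3.3 gives the term $\Lambda/T$. If $k\le\sqrt T$, apply Theorem 4.1 with $m=\lfloor k/\ln T\rfloor$. If $k>\sqrt T$, then $k^3/\Lambda^4\le1/\Lambda\le\Lambda/T$, so the first term suffices. Tightness is Theorem 5.2.

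*Item 3.* For the upper bound, apply Theorem 5.2 with
$$\Lambda=\max\{(k^3T\ln^4T)^{1/5},\ Ck\ln^3T\}.$$

For the lower bound, the risk is $\tilde\Omega(1)$ in each of three cases:

- $\Lambda>T$, by Lemma 3.3;
- $\Lambda\le k/(C\ln^3T)$, by Theorem 4.2;
- $\Lambda<1+\ln T$, by item 1.

Otherwise, apply item 2 with $\min\{k,\lfloor\Lambda\rfloor\}=\tilde\Omega(k)$ deletions. This gives $\mathcal R=\tilde\Omega(\Lambda/T+k^3/\Lambda^4)$. The first term is $\tilde\Omega(k/T)$, and the sum is at least
$$(\Lambda/T)^{4/5}(k^3/\Lambda^4)^{1/5}=k^{3/5}T^{-4/5}.\qquad\square$$
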